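\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fam}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\textbf{Correlated Random Phase Matrices and the Range of Their Gaussian Equivalents}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $N\times N$ multiantenna channel with entries $\exp(\ii\gamma\theta_{k,l})$ is considered, where $\theta$ is a correlated Gaussian matrix. Diaz and P\'erez-Abreu described its spectrum in the limits $\gamma\to0$ and $\gamma\to\infty$. We compare it, for every $\gamma$, with the Gaussian matrix that has the same first and second moments. Suppose that the phases have variance at least one and a covariance matrix of bounded norm, and let $1-\eps$ be the largest absolute correlation between two of them. Then the two spectral distributions agree asymptotically whenever $\min(\gamma^2,1/\eps)=o(N)$, and a Kronecker correlated example shows that $O(N)$ is not enough. If $\eps$ is bounded below, all the ordered normalized singular values agree up to $O(N^{-1/6}\log N)$ with high probability, uniformly in $\gamma\in(0,\infty)$. No separability, stationarity or rank condition is used. For Kronecker correlated phases of unit variance we also obtain a deterministic equivalent of the mutual information, and we prove that it increases strictly with $\gamma$.
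\end{abstract}

\section{Introduction}

Since the work of Telatar \cite{Tel}, the performance of large multiantenna systems has been studied through the singular values of random matrices. Correlated \emph{Gaussian} channels are by now well understood, because operator-valued free probability describes their spectra under very general covariances \cite{BBvH,Far}. To use these tools on a channel that is not Gaussian, one first has to show that it may be replaced by a Gaussian one.

Diaz and P\'erez-Abreu \cite{DP} proposed a channel in which only the phases are random:
\[
A_{k,l}=\exp(\ii\gamma\theta_{k,l}),\qquad \theta=RXT .
\]
Here $X$ is an $N\times N$ standard real Gaussian matrix, $R^2$ and $T^2$ are correlation matrices, and $\gamma>0$ measures the angle diversity. Their Theorem~1 treats two extremes. If $N$ is fixed, $R$ and $T$ are invertible and $\gamma\to\infty$, the ordered eigenvalues of $AA^*$ converge in law to those of $UU^*$, where $U$ has independent entries uniform on the unit circle. If $N\to\infty$ and $\gamma\|\theta\|\to0$, the bulk of $AA^*$ is that of $\gamma^2\theta\theta^*$. For phases of unit variance the second regime is $\gamma=o(N^{-1/2})$. Thus the theorem leaves open large systems with fixed or growing $\gamma$.

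Gaussian replacement has since been justified for several dependent models. These include functions of stationary fields \cite{BMP}, random feature matrices \cite{PW}, matrices with independent columns \cite{FMPW}, entrywise functions of orthogonally invariant matrices \cite{SW}, and sums of independent matrices \cite{BvH}. Local laws hold when the cumulants decay with the distance between entries \cite{EKS}. The closest result that we know is that of Banna, Dabo and Merlev\`ede \cite{BDM}. They bound the Hausdorff distance to the Gaussian spectrum by $N^{-1/6}$, up to logarithms, for bounded causal functions of an i.i.d.\ field with exponentially decaying dependence. The phase model presents a difficulty of its own. When $R$ and $T$ are dense and $\gamma$ is large, resampling a single entry of $X$ can change every entry of $A$ completely.

The aim of this paper is a comparison theorem that survives this effect. We allow any Gaussian $\theta$ with variances at least one, and the error is governed by the single quantity
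\[
\delta=K^3N^{-1/2}\max\{1,\min\{\gamma,\eps^{-1/2}\}\},
\]
where $K$ is the norm of the covariance of $\theta$ and $1-\eps$ is the largest absolute correlation between two phases. For bounded $K$, the spectral distributions agree as soon as $\delta\to0$, and they need not agree when $\delta$ is merely bounded. The individual ordered singular values agree as soon as $\delta\log^3N\to0$, and some logarithmic factor is necessary there. If $\eps$ is bounded below, there is no restriction on $\gamma$ at all.

The proof has three steps:
\begin{enumerate}
\item Integrate by parts along a path of frequencies, which gives a Stein kernel for $A$ that is bounded uniformly in $\gamma$;
\item Integrate by parts again, using the oscillation of this kernel, to show that its fluctuations act as a perturbation of small operator norm;
\item Deduce that, along an interpolation to the Gaussian model, the distribution function of each smoothed singular value travels at a small speed.
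\end{enumerate}
Several ingredients are borrowed. Stein kernels of Gaussian functionals and the associated interpolation appear in \cite{Cha,NPV}, and interpolation is the method of \cite{BBvH,BvH}. The moment recursion in step 2 is modelled on proofs of the matrix Khintchine inequality such as \cite{MJCFT}. Smooth functions of smoothed counting functions are used in \cite{EYY}.

In Section~\ref{S:model} we state the comparison theorem and apply it to the two extreme regimes. In Section~\ref{S:MI} we study the mutual information. In Section~\ref{S:sharp} we exhibit channels for which the equivalence fails, and in Section~\ref{S:comp} we compare our statements with earlier ones. Appendix~\ref{A:pre} collects notation and background. Appendix~\ref{A:main} proves Theorem~\ref{T:main}, and Appendix~\ref{A:rest} proves the remaining results.

\section{The Phase Model and Its Gaussian Equivalent}\label{S:model}

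\subsection{Statistics of the phases}

Let $N\ge2$, and let $a,b$ range over the $N^2$ positions of an $N\times N$ matrix. Throughout, $\theta$ is a centered real Gaussian matrix with covariance $\Sigma_{ab}=\E(\theta_a\theta_b)$, possibly singular, and
\begin{equation}\label{E:model}
A_a=\alpha_a\exp(\ii\gamma\theta_a),\qquad |\alpha_a|\le1,\qquad \Sigma_{aa}\ge1 .
\end{equation}
If no phase is constant, the last condition can be met by rescaling $\gamma$. The gains $\alpha_a$ are deterministic complex numbers. They allow for nonzero mean phases, for blocks with different powers and, when some of them vanish, for rectangular channels. We put
\[
K=\|\Sigma\|,\qquad
\eps=1-\max_{a\ne b}\frac{|\Sigma_{ab}|}{\sqrt{\Sigma_{aa}\Sigma_{bb}}},\qquad
\omega=\max\{1,\min\{\gamma,\eps^{-1/2}\}\},\qquad
\delta=\frac{K^3\omega}{\sqrt N},
\]
with $0^{-1/2}=\infty$. We also write $\gamma_-=\min\{\gamma,1\}$ and $\gamma_+=\max\{\gamma,1\}$.

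\begin{definition}
The Gaussian equivalent of $A$ is the matrix $\Gamma$ whose real and imaginary parts are jointly Gaussian, with the same means and covariances as those of $A$.
\end{definition}

With $m_a=\E A_a=\alpha_ae^{-\gamma^2\Sigma_{aa}/2}$, the covariance and pseudo-covariance of $\Gamma$ are
\begin{equation}\label{E:cov}
m_a\overline{m_b}\,(e^{\gamma^2\Sigma_{ab}}-1)\qquad\text{and}\qquad m_am_b\,(e^{-\gamma^2\Sigma_{ab}}-1).
\end{equation}

By the \emph{Kronecker case} we mean $\alpha\equiv1$ and $\theta=RXT$, where $R$ and $T$ are real positive semidefinite and $R^2$, $T^2$ have unit diagonal. Then $K=\|R\|^2\|T\|^2$, and $1-\eps$ is the largest modulus of an off-diagonal entry of $R^2$ or $T^2$. Let $R_j$ and $T_j$ be the $j$th entrywise powers of $R^2$ and $T^2$. Expanding (\ref{E:cov}) gives, in law,
\begin{equation}\label{E:series}
\Gamma=e^{-\gamma^2/2}\Big(\mathbf 1_N+\sum_{j\ge1}\frac{(\ii\gamma)^j}{\sqrt{j!}}\,R_j^{1/2}X_jT_j^{1/2}\Big),
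\end{equation}
where $\mathbf 1_N$ is the matrix of ones and the $X_j$ are independent copies of $X$.

\subsection{A comparison for every value of $\gamma$}

For an $N\times N$ matrix $H$, let $\sigma_1(H)\ge\dots\ge\sigma_N(H)$ be its singular values, and set
\[
\widehat H=\begin{pmatrix}0&H\\H^*&0\end{pmatrix},\qquad G_H(z)=\tr\,(z-\widehat H)^{-1}.
\]
Thus $G_H$ is the Cauchy transform of the symmetrized singular value distribution.

\begin{theorem}\label{T:main}
Let $A$ be as in (\ref{E:model}) with any $\gamma>0$, let $B$ be any deterministic $N\times N$ matrix, and put
\[
H=B+\frac{A}{\gamma_-\sqrt N},\qquad H'=B+\frac{\Gamma}{\gamma_-\sqrt N}.
\]

i) There is an absolute constant $C$ such that, whenever $\eta=\Im z>0$,
\[
\big(\E|G_H(z)-\E G_{H'}(z)|^2\big)^{1/2}\le C\delta\,(\eta^{-2}+\eta^{-4}).
\]

ii) For every $D>0$ there is a constant $C_D$, depending only on $D$, such that if $\delta\le1$ then
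\[
\Prob\Big(\max_{1\le k\le N}|\sigma_k(H)-\E\sigma_k(H')|>C_D\,\delta^{1/3}\log N\Big)\le C_DN^{-D}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{A:main}.
\end{proof}

If $K$ and $1/\eps$ are bounded, the two errors are $O(N^{-1/2})$ and $O(N^{-1/6}\log N)$, uniformly in $\gamma$. This covers every Kronecker case in which $R$, $T$ and their inverses have bounded norm. It also covers the band-limited correlations $\sin(w(k-l))/(w(k-l))$ with fixed $0<w<\pi$, which are asymptotically singular and not absolutely summable. If only $K$ is bounded, part i) applies to all $\gamma=o(\sqrt N)$.

\subsection{The extreme regimes in large systems}

We write $F^M$ for the empirical eigenvalue distribution of a Hermitian matrix $M$, and $\lambda_k(M)$ for its $k$th largest eigenvalue.

\begin{corollary}\label{C:ext}
Consider a sequence of models (\ref{E:model}) with $N\to\infty$, $\alpha\equiv1$, $\gamma=\gamma_N$ and $K$ bounded.

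i) If $\gamma_N\to0$, then almost surely
\[
\max_k|\sigma_k(A)-\sigma_k(\E A+\ii\gamma_N\theta)|=o(\gamma_N\sqrt N).
\]
If also $F^{\theta\theta^*/N}\Rightarrow F$ almost surely, then $F^{AA^*/(N\gamma_N^2)}\Rightarrow F$ almost surely.

ii) If $\gamma_N\to\infty$ and $\eps$ is bounded away from zero, then almost surely
\[
\max_k|\sigma_k(A)-\sigma_k(\E A+U)|=o(\sqrt N),
\]
and $F^{AA^*/N}$ converges to the Marchenko--Pastur distribution.

iii) In the situation of ii), suppose that all the phases have variance one. Then
\[
\max_k|\lambda_k(AA^*)-\lambda_k(UU^*)|=o(N)\ \text{ a.s.}
\qquad\Longleftrightarrow\qquad
\limsup_{N\to\infty}Ne^{-\gamma_N^2}\le1 .
\]
\end{corollary}

\begin{proof}
See Appendix~\ref{A:rest}.
\end{proof}

In i) and ii) the convergence of $\gamma_N$ may be arbitrarily slow. Part iii) is the large system counterpart of the first half of \cite[Theorem 1]{DP}. Under its hypotheses, the angle diversity needed to reproduce all the eigenvalues of the i.i.d.\ channel is $\gamma^2\ge\log N-o(1)$.

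\section{Isotropic Mutual Information and Angle Diversity}\label{S:MI}

It is argued informally in \cite{DP} that more angle diversity is better, and that the classical Kronecker channel is a worst case. Theorem~\ref{T:main} lets us prove both statements. Consider the Kronecker case. Let $p_j(\gamma)=e^{-\gamma^2}\gamma^{2j}/j!$ and $h(M)=\tr(M-\log M)-1$. For a power $P>0$ define
\begin{equation}\label{E:var}
\mathcal I(\gamma,P)=\min_{M_1,M_2>0}\Big\{h(M_1)+h(M_2)+P\sum_{j\ge1}p_j(\gamma)\tr(R_jM_1)\tr(T_jM_2)\Big\},
\end{equation}
where $M_1$ and $M_2$ range over the positive definite $N\times N$ matrices. Define $\mathcal I_{\rm Kr}(P)$ and $\mathcal I_{\rm iid}(P)$ by replacing the sum over $j$ with $\tr(R^2M_1)\tr(T^2M_2)$ and with $\tr(M_1)\tr(M_2)$, respectively. As the proof below shows, these two are the usual deterministic equivalents for the Gaussian channels $RXT$ and $X$.

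\begin{theorem}\label{T:MI}
In the Kronecker case the following hold.

i) There is a constant $C_P$, depending only on $P$, such that
\[
\Big(\E\Big|\frac1N\log\det\Big(\mathrm I_N+\frac PNAA^*\Big)-\mathcal I(\gamma,P)\Big|^2\Big)^{1/2}\le C_P\,\delta .
\]

ii) The function $\gamma\mapsto\mathcal I(\gamma,P)$ is strictly increasing, and
\[
\mathcal I_{\rm Kr}\big((1-e^{-\gamma^2})P\big)\le\mathcal I(\gamma,P)\le\mathcal I_{\rm iid}\big((1-e^{-\gamma^2})P\big).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{A:rest}.
\end{proof}

\begin{remark}
We claim no novelty for the Gaussian side of this result. Gaussian channels whose covariance is a sum of Kronecker products, as in (\ref{E:series}), were analyzed in \cite{Far}, and general covariances are treated in \cite{BBvH,ZTZXS}. Variational formulas related to (\ref{E:var}) appear in \cite{Kar,MS}.
\end{remark}

\section{Channels with Nearly Repeated Phases}\label{S:sharp}

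The parameter $\omega$ is not an artifact of the proof. Two almost equal phases may differ by a small random variable that is shared along a whole row. This costs little in the norm of $\Sigma$, but a large $\gamma$ turns it into a random factor of order one, which second moments do not describe.

\begin{theorem}\label{T:sharp}
i) Let $(\gamma_N)$ be any sequence with $\inf_N\gamma_N^2/N>0$. Along the large even $N$ there are Kronecker cases with $R$, $T$ invertible, $K$ bounded and $\eps\sim\gamma_N^{-2}$, such that $\E F^{AA^*/N}$ and $\E F^{\Gamma\Gamma^*/N}$ converge weakly to different probability measures.

ii) Let $\gamma_N^2=300N/\log N$. Along the multiples of five there are models (\ref{E:model}) with unit variances, unimodular gains and $K\le6$, such that
\[
\E\sigma_1(\Gamma/\sqrt N)\to2\qquad\text{and}\qquad\Prob\big(\sigma_1(A/\sqrt N)\ge2.2\big)\to1 .
\]
\end{theorem}

\begin{proof}
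See Appendix~\ref{A:rest}.
\end{proof}

Hence, over the class of models with bounded $K$, the condition $\omega^2=o(N)$ for the equivalence of spectral distributions is optimal. In part ii) we have $\delta\to0$, so the distributions agree while the largest singular values do not.

\section{Comparison With Other Results}\label{S:comp}

Relative to \cite[Theorem 1]{DP}, our results cover the intermediate values of $\gamma$, allow $N$ and $\gamma$ to grow together, and give rates. They need neither separability nor full rank. They concern large Gaussian phase matrices, so they do not contain the limit at fixed $N$ in \cite{DP}, nor the observation there that the small $\gamma$ argument works for any $\theta$ of bounded norm.

Relative to \cite{BDM}, Theorem~\ref{T:main}~ii) has the same power $N^{-1/6}$ when $K$ and $\omega$ are bounded. It matches singular values index by index, which is stronger than a bound on the Hausdorff distance. It uses no stationarity and no spatial decay, and its constants do not deteriorate as the nonlinearity oscillates faster. On the other hand, \cite{BDM} allows general nonlinearities and non-Gaussian inputs. The local laws of \cite{EKS,FMPW} reach much finer scales, under decay of cumulants or independence of columns.

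We do not claim that the exponent $1/3$ or the power of $K$ is optimal. For the agreement of all singular values with bounded $K$, we locate the threshold for $\omega^2$ only between $N/\log^6N$ and $N/\log N$.

\appendix

\section{Prerequisites}\label{A:pre}

\subsection{Notation}

\begin{description}
\item $\Tr$, $\tr$: the trace and the normalized trace;
\item $\|M\|$, $\|M\|_2$: the operator norm and $(\Tr MM^*)^{1/2}$;
\item $M\circ M'$: the entrywise product;
\item $C$: an absolute constant that may change from line to line; $C_D$ may depend on $D$;
\item $\dif\Phi[E]$, $\dif^2\Phi[E,E']$: the derivatives of a function of a Hermitian matrix, extended complex linearly in $E$ and $E'$.
\end{description}

\subsection{Matrix and Gaussian Background}

We use the Weyl, Hoffman--Wielandt and interlacing inequalities for singular values \cite{BS,Bha}. We also use the Schur test: if all the absolute row and column sums of a matrix are at most $c$, then so is its norm. If $W=\sum_i\lambda_i\Pi_i$ is Hermitian, with rank one projections $\Pi_i$, and $f$ is smooth, then \cite[Chapter V]{Bha}
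\begin{equation}\label{E:DK}
\dif f(W)[E]=\sum_{i,j}\frac{f(\lambda_i)-f(\lambda_j)}{\lambda_i-\lambda_j}\,\Pi_iE\Pi_j,
\qquad\text{so}\qquad
\|\dif f(W)[E]\|_2\le\|f'\|_\infty\|E\|_2 .
\end{equation}

Let $M$ and $M'$ be centered $N\times N$ matrices, each with jointly Gaussian real and imaginary parts.
\begin{description}
\item[(G1)] If the covariance of $M$ has norm at most $s^2$, then $\E\|M\|\le Cs\sqrt N$. Moreover, a real function of $M$ that is $1$-Lipschitz for $\|\cdot\|_2$ has variance at most $s^2$, and deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2s^2}$.
\item[(G2)] If the covariances of $M$ and $M'$, and also their pseudo-covariances, differ by at most $s^2$ in norm, then there is a coupling with $\E\|M-M'\|\le Cs\sqrt N$.
\end{description}
Statement (G1) is the usual net argument together with Gaussian concentration. For (G2), apply the square roots of the two real covariance matrices to the same standard Gaussian vector, and use $\|S^{1/2}-S'^{1/2}\|\le\|S-S'\|^{1/2}$ and (G1).

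Let $\mathcal G$ be an $N\times N$ matrix of i.i.d.\ standard complex Gaussians. The singular value distribution of $\mathcal G/\sqrt N$ tends to the quarter circle law on $[0,2]$ \cite{BS}. For unit vectors $u$ and fixed $\beta\ge0$, almost surely \cite{BGN},
\begin{equation}\label{E:BBP}
\sigma_1(\beta uu^*+\mathcal G/\sqrt N)\to2\ \text{ if }\beta\le1,\qquad
\sigma_1(\beta uu^*+\mathcal G/\sqrt N)\to\beta+\beta^{-1}\ \text{ if }\beta>1 .
\end{equation}

Finally, let $W$ be a centered Hermitian Gaussian matrix, and let $v^2$ be the norm of the covariance of its entries. For $\Im z>0$, the matrix-valued Cauchy transform $\mathbf G(z)$ of the associated operator-valued semicircular element is the only solution with negative definite imaginary part of
\begin{equation}\label{E:MDE}
\mathbf G^{-1}+\E(W\mathbf GW)=z\mathrm I ;
\end{equation}
see \cite{HRS}. By \cite[Theorem 2.8]{BBvH},
\begin{equation}\label{E:free}
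\|\E(z-W)^{-1}-\mathbf G(z)\|\le v^2\,\|\E W^2\|\,(\Im z)^{-5}.
\end{equation}

\subsection{Families of Matrices}

For a finite family $V=(V_x)$ of square matrices and a scalar matrix $Q$, put
\[
\fam V^2=\max\Big\{\Big\|\sum_xV_xV_x^*\Big\|,\Big\|\sum_xV_x^*V_x\Big\|\Big\},\qquad (QV)_x=\sum_yQ_{xy}V_y .
\]
The following facts are standard.

\begin{lemma}\label{L:fam}
a) $\fam{\cdot}$ is a norm, $\fam V^2\le\sum_x\|V_x\|_2^2$, and $\fam{QV}\le\|Q\|\,\fam V$.

b) $\|\sum_xV_xF_xV'_x\|\le\fam V\,\fam{V'}\max_x\|F_x\|$.

c) $\fam{(V_xFV'_x)_x}\le\|F\|\max\{\fam V\max_x\|V'_x\|,\ \fam{V'}\max_x\|V_x\|\}$.

d) For Hermitian $Y$ and integers $0\le j\le m$,
$|\sum_x\Tr(V_xY^jV'_xY^{m-j})|\le\fam V\,\fam{V'}\Tr|Y|^m$.
\end{lemma}

\begin{proof}
The quantity $\fam V$ is the larger of the norms of the block row and the block column formed by the $V_x$. This gives a), b) and c). For d), diagonalize $Y$. By Cauchy--Schwarz, the numbers $w_{kl}=\sum_x|[V_x]_{kl}||[V'_x]_{lk}|$ have row and column sums at most $\fam V\,\fam{V'}$. This settles $m=0$. For $m>0$, use also $|\lambda_l|^j|\lambda_k|^{m-j}\le\frac jm|\lambda_l|^m+\frac{m-j}m|\lambda_k|^m$.
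\end{proof}

\section{Proof of Theorem \ref{T:main}}\label{A:main}

\subsection{A Stein Kernel That Is Bounded in $\gamma$}

For a real linear combination $\ell$ of the phases, let $\partial_\ell=\sum_a\Cov(\ell,\theta_a)\,\partial/\partial\theta_a$. Gaussian integration by parts reads $\E(\ell\Psi)=\E(\partial_\ell\Psi)$.

\begin{lemma}\label{L:ibp}
If $\Psi(\theta)$ is bounded and $C^1$ with bounded gradient, and $v=\Var\ell$, then
\[
\E\big((e^{\ii\gamma\ell}-\E e^{\ii\gamma\ell})\Psi\big)
=\ii\gamma\int_0^1e^{-\gamma^2v(1-s^2)/2}\,\E\big(e^{\ii\gamma s\ell}\partial_\ell\Psi\big)\,\dif s .
\]
\end{lemma}

\begin{proof}
The left side is the increment over $[0,1]$ of $s\mapsto e^{-\gamma^2v(1-s^2)/2}\E(e^{\ii\gamma s\ell}\Psi)$. Differentiate, and use $\E(\ell e^{\ii\gamma s\ell}\Psi)=\ii\gamma sv\,\E(e^{\ii\gamma s\ell}\Psi)+\E(e^{\ii\gamma s\ell}\partial_\ell\Psi)$.
\end{proof}

To treat $A$ and $A^*$ together, we let $x,y,w$ range over the $2N^2$ pairs $(a,\pm)$, and we write $\bar x$ for $x$ with the sign reversed. For $a=(k,l)$ put
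\[
\theta_{(a,\pm)}=\pm\theta_a,\qquad E_{(a,+)}=\alpha_a\,e_ke_{N+l}^*,\qquad E_{(a,-)}=E_{(a,+)}^* .
\]
The matrix $r_{xy}=\E(\theta_x\theta_y)$ satisfies
\begin{equation}\label{E:r}
\|r\|=2K,\qquad\sum_yr_{xy}^2\le4K^2,\qquad1\le r_{xx}\le K .
\end{equation}

The $E_x$ are multiples, of modulus at most one, of distinct matrix units. Therefore $\fam E\le\sqrt N$, $\|\sum_xc_xE_x\|_2^2\le\sum_x|c_x|^2$, and $\|(QE)_x\|\le\|Q\|$. Write
\[
[F]_{xy}=E_xFE_y+E_yFE_x .
\]
By Lemma~\ref{L:fam}, for every scalar matrix $Q$,
\begin{equation}\label{E:two}
\Big\|\frac1N\sum_{x,y}Q_{xy}[F_x]_{xy}\Big\|\le2\|Q\|\max_x\|F_x\|,\qquad
\fam{\Big(\frac1N\sum_yQ_{xy}[F]_{xy}\Big)_x}\le\frac{2\|Q\|\|F\|}{\sqrt N}.
\end{equation}
The same bounds hold with the roles of $x$ and $y$ exchanged.

Let $\chi_x=(e^{\ii\gamma\theta_x}-\E e^{\ii\gamma\theta_x})/\gamma_-$. Put $\nabla_\ell=\partial_\ell/\gamma_+$ and $\nabla_x=\nabla_{\theta_x}$. Since $\gamma=\gamma_-\gamma_+$, we have $\nabla_x\chi_y=\ii r_{xy}e^{\ii\gamma\theta_y}$. For $t\in[0,1]$ define
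\[
\nu(\dif t)=\gamma_+^2e^{-\gamma^2(1-t^2)/2}\,\dif t,\qquad
c_x(t)=e^{-\gamma^2(r_{xx}-1)(1-t^2)/2}\le1,\qquad
\ell_{xy}=t\theta_x+\theta_y ,
\]
and
\begin{equation}\label{E:tau}
\tau_{xy}=-r_{xy}\int_0^1c_x(t)\,e^{\ii\gamma\ell_{xy}}\,\nu(\dif t).
\end{equation}
By Lemma~\ref{L:ibp} and the chain rule,
\begin{equation}\label{E:stein}
\E\big(\chi_x\Psi(\chi)\big)=\sum_y\E\Big(\tau_{xy}\frac{\partial\Psi}{\partial\chi_y}\Big),
\end{equation}
where the derivatives in $\chi_y$ and $\chi_{\bar y}=\overline{\chi_y}$ are Wirtinger derivatives. In particular, $\E\tau_{xy}=\E(\chi_x\chi_y)$. From $1-t^2\ge1-t$ we get, for all $\gamma>0$,
\begin{equation}\label{E:nu}
\nu([0,1])\le2,\qquad\int_0^1\gamma_+^2(1-t)\,\nu(\dif t)\le4 .
\end{equation}
For each $t$, the matrix $(r_{xy}c_x(t)e^{\ii\gamma\ell_{xy}})$ is $r$ multiplied on both sides by diagonal contractions. Hence $\|\tau\|\le4K$, and $\zeta=\tau-\E\tau$ satisfies $\|\zeta\|\le8K$ and $|\zeta_{xy}|\le4|r_{xy}|$.

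Let $(g_x)$ be a Gaussian family, independent of $\theta$, with $g_{\bar x}=\overline{g_x}$ and the same first and second moments as $(\chi_x)$. Its covariance $(\E\tau_{x\bar y})$ has norm at most $4K$. For $u\in[0,1]$ set
\[
W_u=\E\widehat H+\frac1{\sqrt N}\sum_x\big(\sqrt u\,\chi_x+\sqrt{1-u}\,g_x\big)E_x .
\]
Then $W_1=\widehat H$, and $W_0$ has the law of $\widehat{H'}$. Let $\Phi$ be smooth and bounded, with bounded first and second derivatives. By (\ref{E:stein}) and Gaussian integration by parts in $g$, for $0<u<1$,
\begin{equation}\label{E:interp}
\frac{\dif}{\dif u}\E\Phi(W_u)=\frac1{2N}\sum_{x,y}\E\big(\zeta_{xy}\,\dif^2\Phi(W_u)[E_x,E_y]\big).
\end{equation}

\subsection{Fluctuations of the Kernel}

Consider the random linear map
\[
Z(F)=\frac1N\sum_{x,y}\zeta_{xy}[F]_{xy}.
\]
It preserves Hermitian matrices, because $\overline{\zeta_{xy}}=\zeta_{\bar x\bar y}$. Let $\|Z\|_{\rm HS}$ be its Hilbert--Schmidt norm as an operator on the matrices with the norm $\|\cdot\|_2$. The maps $F\mapsto E_xFE_y$ are orthogonal, with Hilbert--Schmidt norm at most one. Together with (\ref{E:r}) and (\ref{E:two}), this gives the deterministic bounds
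\begin{equation}\label{E:Z}
\|Z\|_{\rm HS}\le\frac2N\Big(\sum_{x,y}|\zeta_{xy}|^2\Big)^{1/2}\le CK,\qquad\|Z(F)\|\le16K\|F\| .
\end{equation}
On functions of $W_u$ the map $Z$ is much smaller.

\begin{proposition}\label{P:key}
Let $f:\mathbb R\to\mathbb R$ be smooth with $|f|\le L$ and $|f'|\le L$. For every $u\in[0,1]$ and every integer $p\ge1$,
\[
\big(\E\tr Z(f(W_u))^{2p}\big)^{1/2p}\le C\sqrt p\,L\delta .
\]
\end{proposition}

\begin{proof}
We condition on $g$, and write $F=f(W_u)$ and $Y=Z(F)$.

\emph{Step 1: derivatives.} We have $\nabla_\ell W_u=\ii\sqrt{u/N}\sum_y\Cov(\ell,\theta_y)e^{\ii\gamma\theta_y}E_y$ and $\sum_y\Cov(\ell,\theta_y)^2\le2K\Var\ell$. Hence (\ref{E:DK}) gives, for all complex $c_w$,
\begin{equation}\label{E:dF}
\|\nabla_\ell F\|_2\le L\sqrt{\frac{2K\Var\ell}N},\qquad
\Big\|\sum_wc_w\nabla_wF\Big\|_2\le\frac{2KL}{\sqrt N}\Big(\sum_w|c_w|^2\Big)^{1/2}.
\end{equation}
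We claim that
\begin{equation}\label{E:dY}
\fam{(\nabla_wY)_w}\le CK^2L/\sqrt N .
\end{equation}
Indeed, $\nabla_wY=Z(\nabla_wF)+(\nabla_wZ)(F)$. The second bound in (\ref{E:dF}) gives
\[
\sum_w\|Z(\nabla_wF)\|_2^2\le\|Z\|_{\rm HS}^2\,\frac{4K^2L^2}N\le\frac{CK^4L^2}N .
\]
Differentiating (\ref{E:tau}) and using $[F]_{xy}=[F]_{yx}$, we find
\[
(\nabla_wZ)(F)=\sum_xr_{wx}\,\frac1N\sum_y\tau'_{xy}[F]_{xy},\qquad
\tau'_{xy}=-\ii\gamma_-r_{xy}\int_0^1\big(tc_xe^{\ii\gamma\ell_{xy}}+c_ye^{\ii\gamma\ell_{yx}}\big)\nu(\dif t).
\]
As for $\tau$, we have $\|\tau'\|\le8K$. Now (\ref{E:two}) and Lemma~\ref{L:fam}~a) yield (\ref{E:dY}).

\emph{Step 2: a second integration by parts.} Write
\[
\E\Tr Y^{2p}=\frac1N\sum_{x,y}\E\big(\zeta_{xy}\Tr([F]_{xy}Y^{2p-1})\big),
\]
insert (\ref{E:tau}), and apply Lemma~\ref{L:ibp} with $\ell=\ell_{xy}$. Put
\[
v_{xy}=\Var\ell_{xy}=t^2r_{xx}+r_{yy}+2tr_{xy},\qquad
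Q_{xy}=-\ii\gamma\gamma_+\,c_x(t)\,r_{xy}\,e^{-\gamma^2v_{xy}(1-s^2)/2}\,e^{\ii\gamma s\ell_{xy}} .
\]
With $\iint$ denoting integration against $\dif s\,\nu(\dif t)$ on $[0,1]^2$, we obtain
\begin{equation}\label{E:rec}
\E\Tr Y^{2p}=\E\Tr(\Xi\,Y^{2p-1})+\E\,\Upsilon ,
\end{equation}
where
\[
\Xi=\iint\frac1N\sum_{x,y}Q_{xy}[\nabla_{\ell_{xy}}F]_{xy},\qquad
\Upsilon=\iint\frac1N\sum_{x,y}Q_{xy}\Tr\big([F]_{xy}\nabla_{\ell_{xy}}(Y^{2p-1})\big).
\]
Note that $\nabla_{\ell_{xy}}=t\nabla_x+\nabla_y$.

\emph{Step 3: the coefficients.} For $v\ge0$ let
\[
J(v)=\gamma\gamma_+\int_0^1e^{-\gamma^2v(1-s^2)/2}\,\dif s\le\gamma\gamma_+\min\Big\{1,\frac2{\gamma^2v}\Big\}.
\]
The minimum is at most the geometric mean, so $\sqrt v\,J(v)\le\sqrt2\gamma_+$. Also, $J(v)\le1$ if $\gamma\le1$, and $J(v)\le\min\{\gamma^2,2/v\}$ if $\gamma>1$. Consequently
\begin{equation}\label{E:J}
J(1/2)\le4,\qquad\text{and}\qquad J(v)\le2\omega^2,\quad\sqrt v\,J(v)\le2\omega\quad\text{for }v\ge\eps .
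\end{equation}
Split $Q=Q^{(1)}+Q^{(2)}+Q^{(3)}$ according to the following three classes of pairs.

\emph{Class 1: $r_{xy}\ge-1/2$.} Let $\rho=\gamma^2(1-s^2)$. Since
\[
v_{xy}=(1+t^2+2tr_{xy})+t^2(r_{xx}-1)+(r_{yy}-1),
\]
the matrix $Q^{(1)}/(\gamma\gamma_+)$ is obtained, by multiplying on both sides by diagonal contractions, from the matrix with entries
\[
r_{xy}\,1_{\{r_{xy}\ge-1/2\}}\,e^{-\rho(1+t^2+2tr_{xy})/2}.
\]
Such an entry differs from $r_{xy}e^{-\rho(1+t^2)/2}$ by at most $(2+\rho)e^{-3\rho/8}r_{xy}^2$. For $r_{xy}\ge-1/2$ this follows from the mean value theorem and $1+t^2-t\ge3/4$. For $r_{xy}<-1/2$ it follows from $|r_{xy}|\le2r_{xy}^2$. By (\ref{E:r}) and the Schur test, $\|Q^{(1)}\|\le CK^2\gamma\gamma_+e^{-\rho/4}$. Hence
\begin{equation}\label{E:Q1}
\iint\|Q^{(1)}\|\le CK^2 .
\end{equation}

\emph{Class 2: $r_{xy}<-1/2$ and $y\ne\bar x$.} Here $x$ and $y$ come from different positions, so
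\[
v_{xy}\ge r_{yy}-r_{xy}^2/r_{xx}\ge1-(1-\eps)^2\ge\eps .
\]
On this class $|r_{xy}|\le2r_{xy}^2$, so the row and column sums of $|r_{xy}|$ are at most $8K^2$. The Schur test and (\ref{E:J}) give
\begin{equation}\label{E:Q2}
\iint\|Q^{(2)}\|\le CK^2\omega^2,\qquad\sqrt{v_{xy}}\int_0^1|Q^{(2)}_{xy}|\,\dif s\le2\omega|r_{xy}| .
\end{equation}

\emph{Class 3: $y=\bar x$.} Here $\nabla_{\ell_{xy}}=-(1-t)\nabla_x$ and $\|Q^{(3)}\|\le K\gamma_+^2$. By (\ref{E:nu}),
\begin{equation}\label{E:Q3}
\iint(1-t)\|Q^{(3)}\|\le4K .
\end{equation}

\emph{Step 4: the term $\Xi$.} By (\ref{E:dF}), $\|\nabla_xF\|\le2KL/\sqrt N$. So (\ref{E:two}), (\ref{E:Q1}) and (\ref{E:Q3}) show that classes 1 and 3 contribute at most $CK^3L/\sqrt N$ to $\|\Xi\|$. For fixed $t$, the contribution of class 2, integrated in $s$, has the form
\[
\frac1N\sum_{\text{class 2}}|r_{xy}|\,[F_{xy}]_{xy},\qquad\text{where}\quad\|F_{xy}\|\le2\omega L\sqrt{2K/N}
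\]
by (\ref{E:dF}) and the second bound in (\ref{E:Q2}). The families $(|r_{xy}|^{1/2}E_x)$ and $(|r_{xy}|^{1/2}E_y)$, indexed by the pairs of class 2, have norm at most $\sqrt{8K^2N}$. By Lemma~\ref{L:fam}~b), this class contributes at most $CK^{5/2}\omega L/\sqrt N$. Altogether, $\|\Xi\|\le CL\delta$.

\emph{Step 5: the term $\Upsilon$.} Expand $\nabla_x(Y^{2p-1})$ by the product rule. For any scalar matrix $Q'$, Lemma~\ref{L:fam}~d), (\ref{E:two}) and (\ref{E:dY}) give
\[
\Big|\frac1N\sum_{x,y}Q'_{xy}\Tr\big([F]_{xy}\nabla_x(Y^{2p-1})\big)\Big|\le Cp\,\|Q'\|\,\frac{K^2L^2}N\,\Tr Y^{2p-2}.
\]
The same holds with $\nabla_y$ in place of $\nabla_x$. By (\ref{E:Q1})--(\ref{E:Q3}),
\[
|\Upsilon|\le Cp\,\frac{K^4\omega^2L^2}N\Tr Y^{2p-2}\le CpL^2\delta^2\Tr Y^{2p-2}.
\]
Finally, let $\mu=(\E\tr Y^{2p})^{1/2p}$, which is finite by (\ref{E:Z}). From (\ref{E:rec}) and H\"older's inequality, $\mu^2\le CL\delta\mu+CpL^2\delta^2$. The proposition follows.
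\end{proof}

\subsection{The Cauchy Transform}

We prove part i). Let $\mathcal R=(z-W)^{-1}$ and $\psi(W)=\tr\mathcal R-\E G_{H'}(z)$. Then
\[
\frac1N\sum_{x,y}\zeta_{xy}\,\dif^2\psi[E_x,E_y]=\tr\big(\mathcal RZ(\mathcal R)\mathcal R\big),\qquad
\sum_x|\dif\psi[E_x]|^2\le\frac{\|\mathcal R^2\|_2^2}{(2N)^2}\le\frac1{2N\eta^4}.
\]
The same holds for $\overline\psi$, with $\bar z$ in place of $z$. Apply Proposition~\ref{P:key} with $p=1$ to the real and imaginary parts of $\lambda\mapsto(z-\lambda)^{-1}$. It shows that, at $W=W_u$, the $L^2$ norm of $\tr(\mathcal RZ(\mathcal R)\mathcal R)$ is at most $C\delta(\eta^{-3}+\eta^{-4})$.

By (G1), $\E|\psi(W_0)|^2\le CK/(N^2\eta^4)$. Let $\mu^2=\sup_u\E|\psi(W_u)|^2$. Integrating (\ref{E:interp}) for $\Phi=\psi\overline\psi$, and using $\|\zeta\|\le8K$ for the terms with two first derivatives, we get
\[
\mu^2\le C\delta(\eta^{-3}+\eta^{-4})\mu+\frac{CK}{N^2\eta^4}.
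\]
Since $\sqrt K/N\le\delta$, this gives $\mu\le C\delta(\eta^{-2}+\eta^{-4})$, as required.

\subsection{The Ordered Singular Values}

We prove part ii). Since $\delta\le1$, we have $K\le N^{1/6}$, and $\eta:=\delta^{1/3}$ lies in $[N^{-1/6},1]$. Let $S(x)=1/(1+e^{-x})$, so that $|S''|\le S'\le1$. Fix $k\le N$, put $b=4(D+1)\log N$, and define for $\xi\in\mathbb R$
\[
n_\xi(W)=\Tr S\Big(\frac{W-\xi}\eta\Big),\qquad
\Phi_\xi(W)=S\big(b(n_\xi(W)-k+\tfrac12)\big),\qquad
\varphi(u,\xi)=\E\Phi_\xi(W_u).
\]
The function $\Phi_\xi$ approximates the indicator of $\{\lambda_k>\xi\}$. Indeed, let $\eta'=\eta\log(8N)$. If $\lambda_k(W)\ge\xi+\eta'$ then $n_\xi\ge k-1/4$, and if $\lambda_k(W)\le\xi-\eta'$ then $n_\xi\le k-3/4$. Therefore
\begin{equation}\label{E:ind}
1_{\{\lambda_k(W)\ge\xi+\eta'\}}-N^{-D-1}\le\Phi_\xi(W)\le1_{\{\lambda_k(W)>\xi-\eta'\}}+N^{-D-1}.
\end{equation}

\begin{proposition}\label{P:transport}
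With $\kappa=C_D\,\eta\sqrt{\log N}$, for all $0<u<1$ and $\xi\in\mathbb R$,
\[
\Big|\frac{\partial\varphi}{\partial u}\Big|\le-\kappa\,\frac{\partial\varphi}{\partial\xi}+C_DN^{-D-1}.
\]
\end{proposition}

\begin{proof}
Let $f(\lambda)=\eta^{-1}S'((\lambda-\xi)/\eta)>0$. Then $\dif n_\xi[E]=\Tr(f(W)E)$, and
\[
-\frac{\partial\Phi_\xi}{\partial\xi}=bS'\,\Tr f(W),\qquad
\dif^2\Phi_\xi[E,E']=bS'\,\dif^2n_\xi[E,E']+b^2S''\,\dif n_\xi[E]\,\dif n_\xi[E'],
\]
where $S'$ and $S''$ are evaluated at $b(n_\xi-k+\frac12)$. We insert this in (\ref{E:interp}). The second summand is controlled by
\[
\frac{b^2|S''|}N\Big|\sum_{x,y}\zeta_{xy}\,\dif n_\xi[E_x]\,\dif n_\xi[E_y]\Big|
\le\frac{8Kb^2S'}N\|f(W)\|_2^2\le\frac{8Kb}{N\eta}\,bS'\,\Tr f(W),
\]
and $Kb/(N\eta)\le b\eta^2/\sqrt N\le C_D\eta$.

For the first summand, define the symmetric function $m$ by
\[
\frac{f(\lambda)-f(\lambda')}{\lambda-\lambda'}=\big(f(\lambda)+f(\lambda')\big)\,m(\lambda,\lambda').
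\]
If $W=\sum_i\lambda_i\Pi_i$, then (\ref{E:DK}) gives
\begin{equation}\label{E:d2n}
\frac1N\sum_{x,y}\zeta_{xy}\,\dif^2n_\xi[E_x,E_y]=\sum_if(\lambda_i)\Tr\big(\Pi_i\,Z(m(\lambda_i,W))\big).
\end{equation}
The function $\phi=-\log S'$ has $\phi'(x)=\tanh(x/2)$, so $\phi'$ and $\phi''$ are bounded. For real $x,x'$ and $\Delta=(\phi(x)-\phi(x'))/2$,
\[
m(\xi+\eta x,\xi+\eta x')=-\frac1{2\eta}\,\frac{\tanh\Delta}\Delta\int_0^1\phi'\big(x'+s(x-x')\big)\,\dif s .
\]
Thus $m$ is smooth, $|m|\le C/\eta$, and its first partial derivatives are at most $C/\eta^2$.

For fixed $\lambda$, apply Proposition~\ref{P:key} to $m(\lambda,\cdot)$ with $L=C/\eta^2$ and $p=\lceil(D+7)\log N\rceil$. By Markov's inequality,
\begin{equation}\label{E:good}
\|Z(m(\lambda,W_u))\|\le C_D\,\delta\eta^{-2}\sqrt{\log N}=C_D\,\eta\sqrt{\log N}
\end{equation}
except with probability $2Ne^{-2p}$. Take a union bound over a grid of mesh $1/N$ in $[\xi-N,\xi+N]$. By (\ref{E:Z}), passing to the nearest grid point changes the left side of (\ref{E:good}) by at most $CK/(N\eta^2)\le C\eta$. Hence, outside an event of probability $CN^{-D-4}$, the bound (\ref{E:good}) holds for all $\lambda$ in this interval at once.

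Outside that event, the eigenvalues in the interval contribute at most $C_D\eta\sqrt{\log N}\,\Tr f(W_u)$ to (\ref{E:d2n}). The remaining eigenvalues have $f(\lambda_i)\le\eta^{-1}e^{-N/\eta}\le e^{-N}$, so by (\ref{E:Z}) they contribute at most $CN^2e^{-N}$. On the exceptional event, (\ref{E:d2n}) is at most $CNK/\eta^2\le CN^2$ in modulus. Multiplying by $bS'\le b$ and taking expectations finishes the proof.
\end{proof}

Integrating Proposition~\ref{P:transport} along the lines $u\mapsto(u,\xi\pm\kappa u)$ gives
\[
\varphi(1,\xi+\kappa)-C_DN^{-D-1}\le\varphi(0,\xi)\le\varphi(1,\xi-\kappa)+C_DN^{-D-1}.
\]
Recall that $\lambda_k(\widehat H)=\sigma_k(H)$. By (\ref{E:ind}), for every real $\xi$,
\begin{align*}
\Prob\big(\sigma_k(H)\ge\xi+\kappa+2\eta'\big)&\le\Prob\big(\sigma_k(H')>\xi\big)+C_DN^{-D-1},\\
\Prob\big(\sigma_k(H)\le\xi-\kappa-2\eta'\big)&\le\Prob\big(\sigma_k(H')<\xi\big)+C_DN^{-D-1}.
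\end{align*}
By (G1), $|\sigma_k(H')-\E\sigma_k(H')|\le C_D\sqrt{K\log N/N}$ except with probability $2N^{-D-1}$. This quantity, $\kappa$ and $\eta'$ are all at most $C_D\delta^{1/3}\log N$. A union bound over $k$ completes the proof of Theorem~\ref{T:main}.

\section{Proofs of the Remaining Results}\label{A:rest}

\begin{proof}[Proof of Corollary \ref{C:ext}]
In all three parts $\delta=O(N^{-1/2})$. By Theorem~\ref{T:main}~ii) and the Borel--Cantelli lemma, $\max_k|\sigma_k(A)-\E\sigma_k(\Gamma)|=o(\gamma_-\sqrt N)$ almost surely. We estimate (\ref{E:cov}) using the Schur test and
\begin{equation}\label{E:taylor}
|e^{\pm\gamma^2\Sigma_{ab}}-1\mp\gamma^2\Sigma_{ab}|\le\gamma^4\Sigma_{ab}^2\,e^{\gamma^2|\Sigma_{ab}|},\qquad\sum_b\Sigma_{ab}^2\le K^2 .
\end{equation}

i) The covariance and pseudo-covariance of $\Gamma/\gamma$ are within $O(\gamma^2)$ in norm of $\Sigma$ and $-\Sigma$, which are those of $\ii\theta$. The first claim follows from (G2), Weyl's inequality and (G1). Moreover, $\E A-\mathbf 1_N$ has entries $O(\gamma^2)$, and $\mathbf 1_N$ has rank one. The Hoffman--Wielandt and interlacing inequalities give the second claim.

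ii) For $a\ne b$ we have $m_am_be^{\gamma^2|\Sigma_{ab}|}\le e^{-\gamma^2\eps}$. By (\ref{E:taylor}), the off-diagonal parts of both matrices in (\ref{E:cov}) have norm at most $2K\gamma^2e^{-\gamma^2}+K^2\gamma^4e^{-\gamma^2\eps}=o(1)$. Their diagonal entries tend uniformly to $1$ and $0$. So (G2) gives
\[
\max_k|\E\sigma_k(\Gamma)-\E\sigma_k(\E A+\mathcal G)|=o(\sqrt N).
\]
Next take $\Sigma=\mathrm I$ in Theorem~\ref{T:main}~ii), and let $\gamma\to\infty$ with $N$ and $B$ fixed. This shows that the same estimate, with $\delta=N^{-1/2}$, holds for the pair $(U,\mathcal G)$ in place of $(A,\Gamma)$. Using it with $B=\E A/\sqrt N$ proves the first claim. Since $\|\E A\|_2^2=o(N^2)$, the second claim follows from the Hoffman--Wielandt inequality and the Marchenko--Pastur theorem.

iii) Now $\E A/\sqrt N=\beta_Nuu^*$, with $u$ a unit vector and $\beta_N^2=Ne^{-\gamma_N^2}$. By the above, $\sigma_1(U)/\sqrt N\to2$, and the left side of the stated equivalence holds exactly when
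\[
\max_k\big|\E\sigma_k(\beta_Nuu^*+\mathcal G/\sqrt N)-\E\sigma_k(\mathcal G/\sqrt N)\big|\to0 .
\]
The quarter circle law charges every subinterval of $[0,2]$, and $\sigma_1(\mathcal G/\sqrt N)\to2$. Hence the largest gap between consecutive singular values of $\mathcal G/\sqrt N$, with $\sigma_{N+1}=0$, tends to zero. By interlacing and (G1), the maximum over $k\ge2$ always tends to zero. For $k=1$, pass to subsequences on which $\beta_N$ converges in $[0,\infty]$. By (\ref{E:BBP}), Weyl's inequality and (G1), the difference tends to zero exactly when the limit is at most one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:MI}]
i) For every $N\times N$ matrix $H$,
\begin{equation}\label{E:shannon}
\tr\log(\mathrm I+PHH^*)=2\int_{P^{-1/2}}^\infty\big(y^{-1}-\ii G_H(\ii y)\big)\,\dif y .
\end{equation}
The matrix $\E A$ has rank one, and both $A$ and $A-\E A$ have norm at most $2N$. By interlacing, centering $A$ changes the mutual information per antenna by at most $N^{-1}\log(1+4PN)\le C_P\delta$. Next use (\ref{E:shannon}) with power $P\gamma_-^2\le P$, and Theorem~\ref{T:main}~i) with $B=-\E A/(\gamma_-\sqrt N)$. They show that the centered quantity is within $C_P\delta$, in $L^2$, of the expected mutual information per antenna of $H_0=(\Gamma-\E\Gamma)/\sqrt N$.

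For $W=\widehat{H_0}$ we have $v^2\|\E W^2\|\le CK^2/N\le C\delta$, by $\|\E\tau\|\le4K$ and (\ref{E:two}). In view of (\ref{E:free}), it remains to prove that
\begin{equation}\label{E:goal}
\mathcal I(\gamma,P)=2\int_{P^{-1/2}}^\infty\big(y^{-1}-\ii\tr\mathbf G(\ii y)\big)\,\dif y .
\end{equation}
The minimum in (\ref{E:var}) is attained, since all the terms are nonnegative and $h$ has compact sublevel sets. A minimizer satisfies
\begin{equation}\label{E:stat}
M_1^{-1}=\mathrm I+P\sum_{j\ge1}p_j\tr(T_jM_2)R_j,\qquad
M_2^{-1}=\mathrm I+P\sum_{j\ge1}p_j\tr(R_jM_1)T_j .
\end{equation}
By (\ref{E:series}), the two sums are $\E(H_0M_2H_0^*)$ and $\E(H_0^*M_1H_0)$. So $(\ii y)^{-1}\diag(M_1,M_2)$ solves (\ref{E:MDE}) at $z=\ii y$, where $y=P^{-1/2}$. By uniqueness it equals $\mathbf G(\ii y)$.

As a minimum of affine functions, $\mathcal I$ is concave in $P$, and $0\le\mathcal I\le P$. Wherever it is differentiable, (\ref{E:stat}) gives
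\[
P\,\frac{\partial\mathcal I}{\partial P}=P\sum_{j\ge1}p_j\tr(R_jM_1)\tr(T_jM_2)=1-\tr M_1=1-\tr M_2=1-\ii y\tr\mathbf G(\ii y).
\]
Integrating in $P$ proves (\ref{E:goal}). The same computation applies to $RXT$ and to $X$.

ii) Write $M=(M_1,M_2)$, $h(M)=h(M_1)+h(M_2)$ and $q_j(M)=\tr(R_jM_1)\tr(T_jM_2)>0$. For $i\ge0$ let $M^{(i)}=(R_i\circ M_1,T_i\circ M_2)$, where $R_0=T_0=\mathbf 1_N$. The matrices $R_i$ and $T_i$ are positive semidefinite with unit diagonal. Entrywise multiplication by such a matrix preserves the trace and, by Oppenheim's inequality \cite{HJ}, does not decrease the determinant of a positive definite matrix. Therefore
\begin{equation}\label{E:opp}
h(M^{(i)})\le h(M),\qquad q_{i+j}(M)=q_j(M^{(i)}).
\end{equation}
Let $\gamma'^2=\gamma^2+\beta^2$ with $\beta>0$, and let $M$ be a minimizer for $\gamma'$. The Poisson weights satisfy $p_n(\gamma')=\sum_{i+j=n}p_i(\beta)p_j(\gamma)$. Discarding the positive terms with $j=0$ and using (\ref{E:opp}), we get
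\[
\mathcal I(\gamma',P)>\sum_{i\ge0}p_i(\beta)\Big(h(M^{(i)})+P\sum_{j\ge1}p_j(\gamma)q_j(M^{(i)})\Big)\ge\mathcal I(\gamma,P).
\]
Similarly, let $s=1-e^{-\gamma^2}=\sum_{j\ge1}p_j(\gamma)$, and let $M$ be a minimizer for $\gamma$. Then
\[
\mathcal I(\gamma,P)\ge\sum_{j\ge1}\frac{p_j(\gamma)}s\Big(h(M^{(j-1)})+sP\,q_1(M^{(j-1)})\Big)\ge\mathcal I_{\rm Kr}(sP).
\]
Finally, the minimizers for $\mathcal I_{\rm iid}(sP)$ are scalar matrices, by the analogue of (\ref{E:stat}). Inserting them in (\ref{E:var}) gives the upper bound, since $\tr R_j=\tr T_j=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:sharp}]
i) Let $N=2n$ and $\kappa=\gamma^{-2}=O(1/N)$, and take
\[
R^2=T^2=(1-\kappa^2)\big((1-\kappa)\,\mathrm I_n\otimes\mathbf 1_2+\kappa\,\mathbf 1_n\otimes\mathrm I_2\big)+\kappa^2\,\mathrm I_N .
\]
This is an invertible correlation matrix of norm at most $2+\kappa n$, and $\eps\sim\kappa$. Index rows by $(k,p)$ and columns by $(l,q)$, with $k,l\le n$ and $p,q\in\{1,2\}$. Expanding $R^2\otimes T^2$, we may write
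\[
\gamma\theta_{(k,p),(l,q)}=(1-\kappa^2)\big(\gamma(1-\kappa)x_{kl}+\sqrt{1-\kappa}\,(y_{kq}+z_{lp})\big)+w_{kplq}.
\]
Here the $x$, $y$, $z$ are independent standard Gaussians, and each $w_{kplq}$ is centered with variance $O(\kappa)$. The first term, taken modulo $2\pi$, tends to the uniform distribution. Hence there is a coupling with $\E\|A-A'\|_2^2=o(N^2)$, where
\[
A'_{(k,p),(l,q)}=U_{kl}\,e^{\ii z_{lp}}e^{\ii y_{kq}}
\]
and the $U_{kl}$ are i.i.d.\ uniform phases, independent of $y$ and $z$.

Let $\Lambda=\left(\begin{smallmatrix}1&1/e\\1/e&1\end{smallmatrix}\right)$. By (\ref{E:cov}), the covariance of $\Gamma$ inside each $2\times2$ block $(k,l)$ tends to $\Lambda\otimes\Lambda$. All other covariances, all pseudo-covariances and all means are exponentially small in $N$. Let $\Gamma'$ have i.i.d.\ circularly symmetric Gaussian blocks with covariance $\Lambda\otimes\Lambda$. By (G2) and the Hoffman--Wielandt inequality, it suffices to compare $A'$ with $\Gamma'$.

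Expand $\E\tr(A'A'^*/N)^m$ over closed walks on the block indices. As in the moment proof of the Marchenko--Pastur theorem, a walk contributes only if it uses each of its edges at least twice. Those that visit at most $m$ vertices contribute $O(1/n)$ in total. What remains are the contour walks of the rooted plane trees $\mathcal T$ with $m$ edges. Multiplying the rank one blocks along such a walk gives
\begin{equation}\label{E:trees}
\lim_{N\to\infty}\E\tr(A'A'^*/N)^m=2^{-m-1}\sum_{\mathcal T}\E\prod_{v\in\mathcal T}\Tr\Big(\prod_{u\sim v}\Pi_u\Big).
\end{equation}
The neighbors $u$ of $v$ are taken in cyclic order. The $\Pi_u$ are independent copies of $\Pi=dd^*$, where $d=(e^{\ii y_1},e^{\ii y_2})^\top$ with $y_1,y_2$ independent standard Gaussians. Note that $\E\Pi=\Lambda$. The blocks of $\Gamma'$ are independent, so its limit is (\ref{E:trees}) with every $\Pi_u$ replaced by $\Lambda$. Both sequences of limits are at most $C^m$. Thus both mean spectral distributions converge to compactly supported laws with these moments.

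Take $m=4$. A leaf $v$ contributes the constant factor $2$. In a tree with four edges other than the path, each $\Pi_u$ occurs in at most one of the remaining factors, so the two weights coincide. For the path, the weights are
\[
4\Tr(\Lambda^2)\,\E\big((\Tr\Lambda\Pi)^2\big)\qquad\text{and}\qquad4\Tr(\Lambda^2)\,(\E\Tr\Lambda\Pi)^2 .
\]
The first is strictly larger, because $\Tr\Lambda\Pi=2+2e^{-1}\cos(y_1-y_2)$ is not constant. So the limiting laws have different fourth moments.

ii) Let $N=5n$. Use the same indexing with $p,q\in\{1,\dots,5\}$, and take
\[
\theta_{(k,p),(l,q)}=\sqrt{1-1/N}\;x_{klq}+N^{-1/2}y_{kpq},\qquad\alpha_{(k,p),(l,q)}=e^{2\pi\ii pq/5},
\]
with independent standard Gaussians $x$ and $y$. The variances are one, and $K\le5+n/N\le6$. Put $s=\gamma/\sqrt N$, so that $s^2=300/\log N\to0$.

By (\ref{E:cov}), the covariance of two entries $a,b$ of $\Gamma$ with the same $(k,l,q)$ tends to $\alpha_a\overline{\alpha_b}$. All other covariances, all pseudo-covariances and all means decay faster than any power of $N$. By (G2), we may replace $\Gamma$ with the matrix $\Gamma'$ whose entries are $e^{2\pi\ii pq/5}[\mathcal G_q]_{kl}$, where $\mathcal G_1,\dots,\mathcal G_5$ are independent $n\times n$ standard complex Gaussian matrices. The matrix $\Gamma'^*\Gamma'$ is the direct sum of the $5\mathcal G_q^*\mathcal G_q$. Hence $\E\sigma_1(\Gamma/\sqrt N)\to2$.

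Let $\phi_{pq}\in[-\pi,\pi]$ be the argument of $e^{2\pi\ii pq/5}$. Call $k$ \emph{aligned} if $|sy_{kpq}+\phi_{pq}|\le0.1$ for all $25$ pairs $(p,q)$. Since $(\pi+0.1)^2/2<6$, for large $N$ this has probability at least $e^{-150/s^2}=N^{-1/2}$. These $n$ events are independent, so some $k$ is aligned with probability tending to one. For such a $k$, every entry of the sum of the five rows $(k,p)$ of $A$ has modulus at least $5\cos(0.1)$. Therefore $\sigma_1(A/\sqrt N)\ge\sqrt5\cos(0.1)>2.2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BS} Z. Bai and J. W. Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed., Springer, 2010.

\bibitem{BBvH} A. S. Bandeira, M. T. Boedihardjo and R. van Handel, Matrix concentration inequalities and free probability, \emph{Invent. Math.} 234 (2023); arXiv:2108.06312.

\bibitem{BDM} M. Banna, I.-M. Dabo and F. Merlev\`ede, Spectral universality for matrices with non-linear correlated entries, arXiv:2609.39793.

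\bibitem{BMP} M. Banna, F. Merlev\`ede and M. Peligrad, On the limiting spectral distribution for a large class of symmetric random matrices with correlated entries, \emph{Stochastic Process. Appl.} 125 (2015).

\bibitem{BGN} F. Benaych-Georges and R. R. Nadakuditi, The singular values and vectors of low rank perturbations of large rectangular random matrices, \emph{J. Multivariate Anal.} 111 (2012).

\bibitem{Bha} R. Bhatia, \emph{Matrix Analysis}, Springer, 1997.

\bibitem{BvH} T. Brailovskaya and R. van Handel, Universality and sharp matrix concentration inequalities, \emph{Geom. Funct. Anal.} 34 (2024).

\bibitem{Cha} S. Chatterjee, Fluctuations of eigenvalues and second order Poincar\'e inequalities, \emph{Probab. Theory Related Fields} 143 (2009).

\bibitem{DP} M. Diaz and V. P\'erez-Abreu, Random matrix systems with block-based behavior and operator-valued models, arXiv:1404.4420.

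\bibitem{EKS} L. Erd\H{o}s, T. Kr\"uger and D. Schr\"oder, Random matrices with slow correlation decay, \emph{Forum Math. Sigma} 7 (2019).

\bibitem{EYY} L. Erd\H{o}s, H.-T. Yau and J. Yin, Rigidity of eigenvalues of generalized Wigner matrices, \emph{Adv. Math.} 229 (2012).

\bibitem{FMPW} Z. Fan, R. Ma, E. Paquette and Z. Wang, Anisotropic local law for non-separable sample covariance matrices, arXiv:2602.17960.

\bibitem{HRS} J. W. Helton, R. Rashidi Far and R. Speicher, Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints, \emph{Int. Math. Res. Not.} (2007).

\bibitem{HJ} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}, 2nd ed., Cambridge University Press, 2013.

\bibitem{Kar} V. Kargin, Fuglede--Kadison determinants of shifted matrix semicircles, arXiv:2610.15180.

\bibitem{MJCFT} L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell and J. A. Tropp, Matrix concentration inequalities via the method of exchangeable pairs, \emph{Ann. Probab.} 42 (2014).

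\bibitem{MS} T. Mai and R. Speicher, Fuglede--Kadison determinants of matrix-valued semicircular elements and capacity estimates, arXiv:2406.15922.

\bibitem{NPV} I. Nourdin, G. Peccati and F. Viens, Comparison inequalities on Wiener space, \emph{Stochastic Process. Appl.} 124 (2014).

\bibitem{PW} J. Pennington and P. Worah, Nonlinear random matrix theory for deep learning, \emph{Adv. Neural Inf. Process. Syst.} 30 (2017).

\bibitem{Far} R. Rashidi Far, T. Oraby, W. Bryc and R. Speicher, On slow-fading MIMO systems with nonseparable correlation, \emph{IEEE Trans. Inform. Theory} 54 (2008).

\bibitem{SW} R. Speicher and A. Wendel, Entrywise application of non-linear functions on orthogonally invariant matrices, arXiv:2412.06943.

\bibitem{Tel} E. Telatar, Capacity of multi-antenna Gaussian channels, \emph{European Trans. Telecommun.} 10 (1999).

\bibitem{ZTZXS} Z. Zhuang, A. Tang, X. Zhang, D. Xu and S. Song, A unified framework for characterizing general MIMO channels, arXiv:2610.08932.

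\end{thebibliography}

\end{document}
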